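# An $n^{4/9}$ Limit Theorem for Maximum Likelihood in Centred Unimodal Elliptical Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ observations from an elliptical density in fixed dimension $p\ge2$, with known centre, unknown shape matrix and unknown nonincreasing generator. We study the estimator that maximizes the likelihood jointly over shape and generator. The true generator is assumed to lie in a class of smooth, strictly decreasing functions that includes the Gaussian, Student and power exponential generators. We prove that the estimator of shape is not $\sqrt n$-consistent. Its exact rate is $n^{4/9}$, and its limit is the maximizer of a Gaussian random field with quadratic drift. The generator affects this limit only through an explicit scale factor. The log-likelihood ratio statistic has exact order $n^{1/9}$. Under the same assumptions, a parabolic interpolation of the profile likelihood gives an estimator that is as efficient as if the generator were known.

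*AMS subject classifications:* Primary 62G20, 62H12; secondary 62G07, 60G15.

*Keywords and phrases:* Elliptical density, Grenander estimator, profile likelihood, adaptive estimation, nonstandard rates.

## 1. Introduction.

An elliptical density is described by a centre, a shape matrix and a univariate generator. It is unimodal when the generator is nonincreasing. This constraint makes it possible to estimate the generator by maximum likelihood, with no bandwidth or penalty. We ask how well the same likelihood estimates the shape.

The shape can be estimated at rate $\sqrt n$. Tyler [20] gave a distribution-free estimator, and Hallin, Oja and Paindaveine [12] gave rank-based estimators that are efficient at a chosen generator. Adaptation to an unknown generator goes back to Bickel [4]. Bhattacharyya and Bickel [3] proposed to reach adaptation through the unimodal likelihood. They showed that, for a given centre and shape, the best generator is a Grenander estimator [8] in the volume of the ellipsoids. They then smoothed it by a spline before updating the Euclidean parameters. The behaviour of the joint maximizer was left open.

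The obstacle is that the Euclidean parameter appears inside a function whose estimate is a step function. The usual theory of profile likelihood [16] needs smoothness that is missing here. The same obstacle is familiar in current status regression [17, 10] and in the monotone single index model [2]. In those models the joint optimizer is known to converge at rate at least $n^{1/3}$, and the cited papers leave open whether it is $\sqrt n$-consistent. We know of no earlier determination of the exact rate in any of these three models. This paper settles the elliptical case.

A short heuristic explains the answer. The fitted log-generator has about $n^{1/3}$ jumps, each of size about $n^{-1/3}$. A change of shape of size $\delta$ carries about $n\delta$ observations across each jump, with a net flow of order $\sqrt{n\delta}$. This adds noise of order $n^{1/3}\sqrt\delta$ to the log-likelihood, against a systematic loss of order $n\delta^2$. The two balance at $\delta=n^{-4/9}$. However, the jumps are refitted at every shape, and refitting might cancel the noise. The main step of the proof shows that a positive fraction of it survives.

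We use several established ideas. Writing an order-restricted likelihood through excess masses is due to Polonik [19], and Nolan [18] studied excess-mass ellipsoids at a single level. Global functionals of the Grenander estimator are treated as sums of weakly dependent local terms in [11]. Gaussian interpolation for covariances of maxima is developed in [6], and the Bessel approximation near a Brownian extremum is used in [1].

### 1.1. *Contributions and Outline.*

The assumptions and main results are in Section 2. Under those assumptions we do the following.

1. In Section 3 we write the profile log-likelihood as a parametric log-likelihood plus an integral of local maxima of a Poisson process, up to a negligible error.
2. In Section 4 we find an exact formula for the effect of a change of shape on the corresponding Brownian maxima.
3. In Section 5 we derive the $n^{4/9}$ limit law.
4. In Section 6 we show that likelihood ratio tests with fixed critical values fail, and we recover an efficient estimator from the profile likelihood.

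## 2. The Unimodal Elliptical Model and Main Results.

**Definition 1.** A *shape matrix* is a symmetric positive definite matrix $\Omega$ with determinant one. A *unimodal generator* is a nonincreasing function $g\ge0$ with $\int_{\mathbb R^p}g(|x|^2)\,dx=1$. The *profile log-likelihood* is
$$
\mathrm{pl}(\Omega)=\sup_g\sum_{i=1}^n\log g(X_i^T\Omega X_i),
$$
where $g$ ranges over all unimodal generators. The *maximum likelihood estimator* $\hat\Omega$ is any measurable maximizer of $\mathrm{pl}$ over all shape matrices.

Scale is absorbed in $g$. The centre is fixed at zero, as in Section 6.1 of [3]. With a free centre the likelihood is unbounded, since one can put a spike at an observation.

### 2.1. *Notation.*

Let $\mathbb S$ be the space of symmetric $p\times p$ matrices of trace zero, with Frobenius norm $|A|$. Let $\sigma$ be the uniform law on the unit sphere, and put $q_A(u)=u^TAu$. For $A\in\mathbb S$,
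$$
\int q_A\,d\sigma=0,\qquad \int q_A^2\,d\sigma=\frac{2|A|^2}{p(p+2)}.
$$
We write $\omega$ for the volume of the unit ball and $\ell=\log n$. Positive constants $c,C$ may depend on $p$ and the true generator, and may change between occurrences. We always take $n$ large.

### 2.2. *Main Results.*

Fix $p\ge2$. Let $X_1,\dots,X_n$ be independent with density $g_0(x^T\Omega_0x)$, where $\Omega_0$ is a shape matrix. Define
$$
g_0(r^2)=\exp\{-\varphi(\log(\omega r^p))\},\qquad \psi=\varphi',\qquad h(y)=e^{y-\varphi(y)}.
$$
Then $h$ is the density of the log-volume of the true contour ellipsoid through $X_1$. We assume:

- **(A1)** $\varphi$ is three times continuously differentiable on $\mathbb R$, $\psi>0$, and $|\psi'|+|\psi''|\le C\psi$.
- **(A2)** For some $\beta>0$, $ce^{\beta y}\le\psi(y)\le Ce^{\beta y}$ for $y\le0$.
- **(A3)** $\liminf_{y\to\infty}\psi(y)>1$.

Gaussian and power exponential laws have $\psi=ce^{\beta y}$. A Student law with any $\nu>0$ degrees of freedom has $\psi=(1+\nu/p)r^2/(r^2+c)$. All of these satisfy the assumptions. Put
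$$
\mathcal I=\int h\psi^2,\qquad \mathcal J=\int(h\psi^2)^{2/3},\qquad \iota=\frac{2\mathcal I}{p(p+2)}.
$$
Both integrals are finite by (3.1) below. We measure the error of a shape matrix by
$$
A(\Omega)=\frac p2\log\big(\Omega_0^{-1/2}\Omega\,\Omega_0^{-1/2}\big)\in\mathbb S .
$$

Section 4 defines a function $\rho$ on $\mathbb S$ that depends only on $p$, is positive away from zero, and satisfies $\rho(tB)=|t|\rho(B)$. Let $\mathbb G$ be the continuous centred Gaussian field on $\mathbb S$ with
$$
\mathbb G(0)=0,\qquad \operatorname{Var}\{\mathbb G(B)-\mathbb G(B')\}=\rho(B-B').
$$
Its existence is part of the proof. Let $\zeta_p$ and $M_p$ be the location and the value of the maximum of $\mathbb G(B)-|B|^2/\{p(p+2)\}$.

**Theorem 2.** *Assume (A1)–(A3). Then $\hat\Omega$ exists with probability tending to one, and*
$$
n^{4/9}A(\hat\Omega)\ \Rightarrow\ (\mathcal J/\mathcal I^2)^{1/3}\,\zeta_p, \tag{2.1}
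$$
$$
n^{-1/9}\{\mathrm{pl}(\hat\Omega)-\mathrm{pl}(\Omega_0)\}\ \Rightarrow\ (\mathcal J^2/\mathcal I)^{1/3}M_p. \tag{2.2}
$$
*Almost surely $\zeta_p$ is unique, $\zeta_p\ne0$ and $0<M_p<\infty$. In particular, $\sqrt n\,|\hat\Omega-\Omega_0|\to\infty$ in probability.*

To repair the estimator, fix an orthonormal basis $(B_j)$ of $\mathbb S$ and put $\Omega(B)=\hat\Omega^{1/2}e^{2B/p}\hat\Omega^{1/2}$. Let $\tau_j$ be the abscissa of the vertex of the parabola that interpolates $t\mapsto\mathrm{pl}(\Omega(tB_j))$ at $t=0$ and $t=\pm n^{-3/10}$. Set $\tau_j=0$ if the parabola is degenerate. Define $\tilde\Omega=\Omega(\sum_j\tau_jB_j)$.

**Theorem 3.** *Assume (A1)–(A3). Then $\sqrt n\,A(\tilde\Omega)\Rightarrow N(0,\iota^{-1}\mathrm{Id}_{\mathbb S})$. This covariance is the inverse Fisher information of the model in which $g_0$ is known.*

## 3. Inference I: Profiling Out the Density Generator.

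Replacing $X_i$ by $\Omega_0^{1/2}X_i$, we assume $\Omega_0=I$. Write $\Omega=e^{2A/p}$, $\hat A=A(\hat\Omega)$, and $\mathrm{pl}(A)$ for the profile log-likelihood. The ellipsoid of shape $\Omega$ through $x$ has log-volume
$$
y_A(x)=\log(\omega|x|^p)+a_A(x/|x|),\qquad a_A(u)=\frac p2\log(u^Te^{2A/p}u).
$$
Uniformly in $u$ and for bounded $A$, the function $a_A$ is Lipschitz in $A$ and equals $q_A+O(|A|^2)$.

Let $\mathcal E_A$ consist of the ellipsoids $\{y_A\le y\}$ and the empty set. Put
$$
f_A=e^{-\varphi\circ y_A},\qquad L(A)=\sum_{i\le n}\log f_A(X_i).
$$
The variables $Y_i=y_0(X_i)$ and $U_i=X_i/|X_i|$ are independent, with density $h$ and law $\sigma$ respectively.

By (A2), $\varphi(-\infty)$ is finite. Integrating (A1) and using (A3), we get, for each $k$,
$$
\psi\le C\{\varphi-\varphi(-\infty)\},\qquad (1+\psi)^kh\le C_ke^{-c|y|},\qquad \mathbb P(\varphi(Y_1)>t)\le Ce^{-ct}. \tag{3.1}
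$$
The density of $y_A(X_1)$ is $h_A(y)=\int h(y-a_A(u))\,d\sigma(u)$. Set $r_1=n^{-2/7}$. Since $\int a_A\,d\sigma=O(|A|^2)$, Taylor's formula and (3.1) give
$$
|h_A-h|\le C\ell^2|A|^2h\quad\text{on }\{\varphi\le C\ell\},\qquad |A|\le r_1. \tag{3.2}
$$

Extend the sample to an infinite sequence with common law $P$. Let $\mathcal N_j$, $\mathrm{pl}_j$ and $L_j$ be the counting measure and the two log-likelihoods of the first $j$ points. Let $N$ be an independent Poisson variable with mean $n$.

There is an event $\mathcal H$ of probability at least $1-n^{-100}$ on which $|N-n|\le C\sqrt{n\ell}$, $|Y_i|+\varphi(Y_i)\le C\ell$ for $i\le2n$, and
$$
|(\mathcal N_j-\mathcal N_i)(D)-(j-i)P(D)|\le C\sqrt{(j-i)P(D)\ell}+C\ell \tag{3.3}
$$
for all $0\le i<j\le2n$ and all differences $D$ of two centred ellipsoids, possibly empty. Inequality (3.3) is the relative deviation bound for a Vapnik–Chervonenkis class [5, Theorem 5.1].

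### 3.1. *The Likelihood as an Integral over Levels.*

**Lemma 4.** *For $m>0$, put $\Phi_\lambda(E)=\mathcal N_j(E)-m\lambda\operatorname{vol}(E)$ and $F_\lambda=\{f_{A'}\ge\lambda\}$.*

*(a) For all $A,A'$,*
$$
\mathrm{pl}_j(A)-L_j(A')+j\log\frac jm-j+m=\int_0^\infty\Big\{\max_{E\in\mathcal E_A}\Phi_\lambda(E)-\Phi_\lambda(F_\lambda)\Big\}\frac{d\lambda}\lambda. \tag{3.4}
$$

*(b) Let $j,m\in[n/2,2n]$, and let $P'$ have density $f_{A'}$. Suppose that*
$$
|\mathcal N_j(D)-mP'(D)|\le C\sqrt{nP'(D)\ell}+C\ell
$$
*for $D=E\setminus F_\lambda$ and $D=F_\lambda\setminus E$. Put $\theta_\lambda(\varepsilon)=\mathbb P(|\varphi(Y_1)+\log\lambda|<\varepsilon)$. Then, for $0<\varepsilon\le1$,*
$$
\Phi_\lambda(E)-\Phi_\lambda(F_\lambda)\le C\Big\{\frac\ell\varepsilon+n\varepsilon\,\theta_\lambda(\varepsilon)\Big\}-\frac m2\int_{E\triangle F_\lambda}|f_{A'}-\lambda|. \tag{3.5}
$$

*(c) On $\mathcal H$, for $j,m\in[n/2,2n]$ and bounded $A,A'$, the levels outside $[n^{-C},n^C]$ contribute at most $1$ to (3.4).*

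*Proof.* (a) Maximize $\sum_{i\le j}\log f(X_i)-m\int f$ over nonnegative nonincreasing functions $f$ of $y_A$, without normalization. The best total mass is $j/m$, so the maximum is $\mathrm{pl}_j(A)+j\log(j/m)-j$. Now use
$$
\log\frac f{f_{A'}}=\int_0^\infty(1\{f\ge\lambda\}-1\{f_{A'}\ge\lambda\})\frac{d\lambda}\lambda,\qquad \int f=\int_0^\infty\operatorname{vol}\{f\ge\lambda\}\,d\lambda .
$$
The largest maximizer of $\Phi_\lambda$ in $\mathcal E_A$ decreases with $\lambda$. These maximizers are therefore the level sets of one admissible $f$, and we may maximize level by level.

(b) By the deviation bound, the left side of (3.5) is at most
$$
-m\int_{E\triangle F_\lambda}|f_{A'}-\lambda|+\frac{\varepsilon m}4P'(E\triangle F_\lambda)+\frac{C\ell}\varepsilon.
$$
Outside a set of $P'$-probability $\theta_\lambda(\varepsilon)$ we have $|f_{A'}-\lambda|\ge\varepsilon f_{A'}/2$. This gives (3.5).

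(c) An ellipsoid in $\mathcal E_A$ that contains an observation has volume at least $n^{-C}$, and $f_{A'}$ is bounded. So the integrand vanishes for $\lambda$ above a power of $n$. For $\lambda<n^{-C}$, the set $F_\lambda$ contains every observation. These levels contribute at most $m\int\min(f_{A'},n^{-C})$. This is at most $1$ for large $C$, because $\int f_0^{1-c}<\infty$ by (A3). □

### 3.2. *A Preliminary Rate.*

**Lemma 5.** *With probability tending to one, $\mathrm{pl}$ attains its maximum, and every maximizer satisfies $|\hat A|\le r_0:=C\ell n^{-1/3}$.*

*Proof.* Dilating the generator shows that $|\mathrm{pl}(A)-\mathrm{pl}(A')|\le n\sup|a_A-a_{A'}|$, so $\mathrm{pl}$ is continuous. A density that is nonincreasing in $y_A$ is at most $e^{-y_A}$. Also $\mathrm{pl}(0)\ge L(0)$. Hence, with probability tending to one,
$$
\mathrm{pl}(A)-\mathrm{pl}(0)\le Cn-\sum_{i\le n}a_A(U_i)\quad\text{for all }A.
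$$

Let $\alpha\ge c|A|$ be the largest eigenvalue of $A$, with unit eigenvector $e$. Then $a_A(u)\ge\alpha+p\log|u^Te|$ and $a_A(u)\ge-(p-1)\alpha$. By the uniform law of large numbers for slabs, at most $n/(2p)$ of the $U_i$ satisfy $|U_i^Te|\le c$, simultaneously for all $e$. Thus $\sum_i a_A(U_i)\ge n(\alpha/2-C)$. So a maximizer exists and $|\hat A|\le C$.

Next take $A'=0$ and $j=m=n$ in Lemma 4. For $\lambda=e^{-\varphi(y)}$ with $y\in[0,1]$, and $E=\{y_A\le y+z\}$, polar coordinates give
$$
\int_{E\triangle F_\lambda}|f_0-\lambda|\ge c\int\min\{(z-a_A)^2,1\}\,d\sigma\ge c|A|^2,\qquad |A|\le C.
$$
The last inequality follows from $a_A=q_A+O(|A|^2)$ near zero. Elsewhere it follows by compactness, since $a_A$ is not constant for $A\ne0$.

Integrate (3.5) with $\varepsilon=n^{-1/3}$, using $\int\theta_\lambda(\varepsilon)\,d\lambda/\lambda=2\varepsilon$. On $\mathcal H$ this gives
$$
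0\le\mathrm{pl}(\hat A)-L(0)\le C\ell^2n^{1/3}-cn|\hat A|^2. \qquad\square
$$

### 3.3. *Reduction to Local Maxima.*

Define $y_-$ by $ne^{(1+2\beta)y_-}=n^{1/12}$, and let $y_+$ be the largest solution of $nh(y)=n^{1/12}$. On $I_n=[y_-,y_+]$ put
$$
b(y)=\{nh(y)\psi(y)^2\}^{-1/3},\qquad w(y)=\ell\,b(y).
$$
The interval $I_n$ has length $O(\ell)$. On it, $\varphi+\psi\le C\ell$ and $cn^{-1/3}\le b\le Cn^{-1/36}$. The logarithmic derivatives of $h$, $\psi$ and $b$ are $O(\ell)$, so these functions change by a factor $1+o(1)$ over distances $O(w)$. By (3.1),
$$
\int_{I_n}b^{-s}\le C_sn^{s/3}\quad(s>0),\qquad \int_{I_n}h\psi b\le Cn^{-1/3},\qquad \int_{I_n}\psi\le C\ell. \tag{3.6}
$$
Define
$$
t_A^{j,m}(y)=\max_{|z|\le w(y)}\big[\mathcal N_j\{y_A\le y+z\}-\mathcal N_j\{y_A\le y\}-mh(y)(e^z-1)\big].
$$
Write $t_A=t_A^{N,n}$ for the Poisson version, and put
$$
S(A)=\int_{I_n}t_A(y)\psi(y)\,dy.
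$$

**Lemma 6.** *On $\mathcal H$, uniformly in $|A|\le r_1$,*
$$
\mathrm{pl}(A)=L(A)+S(A)+O(n^{1/12}\ell^C),\qquad 0\le\psi\,t_A\le C\ell/b\quad\text{on }I_n.
$$

*Proof.* Apply Lemma 4 with $A'=A$ and with $(j,m)$ equal to $(n,n)$, $(N,N)$ or $(N,n)$. The integrand of (3.4) is then nonnegative. The sets $D$ in part (b) are shells on which $y_A$ lies in an interval. By (3.1) and (3.2),
$$
n|P(D)-P'(D)|\le Cn\ell^2r_1^2P'(D)+1\le C\sqrt{nP'(D)}+1.
$$
So (3.3) implies the hypothesis of (b) in all three cases.

*High levels.* Put $\Delta=\varphi(y_-)-\varphi(-\infty)\asymp e^{\beta y_-}$, and write $\log\lambda=s-\varphi(-\infty)$. For $|s|\le\Delta$ take $\varepsilon=\Delta$. Then $\theta_\lambda(\varepsilon)\le Ce^{y_-}$, and these levels contribute at most $C(\ell+n\Delta^2e^{y_-})\le Cn^{1/12}$. For $\Delta<s\le C\ell$ take $\varepsilon=\min(s,1)$. Then $\theta_\lambda(\varepsilon)=0$, and the contribution is $O(\ell^2)$.

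*Low levels.* For $\lambda<e^{-\varphi(y_+)}$ take $\varepsilon=1$. By (A3), the contribution is at most
$$
C\ell^2+Cn\,\mathbb P\{\varphi(Y_1)\ge\varphi(y_+)-1\}\le C\ell^2+Cnh(y_+)\le Cn^{1/12}.
$$

*Remaining levels.* Write $\lambda=e^{-\varphi(y)}$ with $y\in I_n$, so that $|d\lambda|/\lambda=\psi\,dy$. Take $\varepsilon=\psi b\ell^{1/3}$, for which $\theta_\lambda(\varepsilon)\le Chb\ell^{1/3}$. Since $nh\psi b^2=1/(\psi b)$, the positive term in (3.5) is at most $C\ell^{2/3}/(\psi b)$. For $E=\{y_A\le y+z\}$ with $|z|\ge w$, the subtracted term is at least $cnh\psi w^2=c\ell^2/(\psi b)$. The maximum is therefore attained with $|z|\le w$. It equals $t_A^{j,m}(y)$ and obeys the stated bound.

As $N\log(N/n)-N+n=O(\ell)$, in all three cases we have
$$
\mathrm{pl}_j(A)-L_j(A)=\int_{I_n}t_A^{j,m}\psi+O(n^{1/12}). \tag{3.7}
$$

*Change of sample size.* The shell between $y$ and $y+z$ has probability $h(y)|e^z-1|+O(h\psi w^2+\ell^2r_1^2hw)$. Apply (3.3) to the observations with indices between $n$ and $N$. This gives
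$$
\psi\,|t_A^{N,N}-t_A^{n,n}|\le\ell^C\big\{n^{-1/4}b^{-1}+\psi+n^{-1/2}b^{-1}+\sqrt n\,r_1^2h\psi b\big\}.
$$
By (3.6), the integral of the right side is $O(n^{1/12}\ell^C)$. Combine this with the three cases of (3.7). □

## 4. Inference II: A Change of Shape in the Brownian Limit.

In this section $\sigma$ may be any probability measure on a space of marks $u$. Let $\mathcal W$ be Gaussian white noise with intensity $ds\,d\sigma(u)$. For a bounded function $a$ with $\int a\,d\sigma=0$, put
$$
W_a(x)=\mathcal W\big(1\{s+a(u)\le x\}-1\{s\le0\}\big),
$$
$$
T_a(x)=\max_z\{W_a(z)-W_a(x)-(z-x)^2/2\}.
$$
Let $\xi_a(x)$ be the maximizing $z$.

Each $W_a$ has the increments of standard Brownian motion. Hence $\xi_a(x)$ is almost surely unique, and $\mathbb P(|\xi_a(x)-x|>t)\le Ce^{-ct^3}$ [9]. The processes $T_a$ and $\xi_a(x)-x$ are jointly stationary in $x$. The map $(s,u)\mapsto(s+a'(u),u)$ preserves the intensity, so
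$$
(T_a,T_{a'})\overset d=(T_{a-a'},T_0). \tag{4.1}
$$
We need the behaviour, for small $a$, of
$$
v(a)=\int_{\mathbb R}\mathbb E\big[\{T_a(0)-T_0(0)\}\{T_a(x)-T_0(x)\}\big]\,dx.
$$

### 4.1. *Displacement of a Maximizer.*

Let $\pi$ be the law of $a$, and suppose it is nondegenerate. Put
$$
\Gamma_\pi(z)=W_a(z)-\int W_0(z-s)\,\pi(ds).
$$
The kernel of this white-noise integral has compact support in $s$, and has mean zero over $u$ for each $s$. So $\Gamma_\pi$ is independent of $W_0$. It is a continuous stationary Gaussian process with positive variance and finite range of dependence. In particular its increments are nondegenerate, and $\Gamma_\pi(z)=o(|z|^{1/4})$ almost surely.

Let $R$ be independent of $\Gamma_\pi$ and consist of two independent three-dimensional Bessel processes started at zero, one for $z\ge0$ and one for $z\le0$. Almost surely $R(z)/|z|^{1/3}\to\infty$ as $|z|\to\infty$, and $R(z)/|z|\to\infty$ as $z\to0$. Define
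$$
Z_\pi=\operatorname*{arg\,min}_z\Big\{\int R(z-s)\,\pi(ds)-\Gamma_\pi(z)\Big\}.
$$
A continuous Gaussian process on a Euclidean space with nondegenerate increments almost surely has at most one maximizer [14, Lemma 2.6]. Applying this given $R$ shows that $Z_\pi$ is well defined.

**Lemma 7.** *Let $F$ be an event of positive probability determined by $W_0$. Conditionally on $F$,*
$$
\{\xi_{\varepsilon a}(0)-\xi_0(0)\}/\varepsilon\Rightarrow Z_\pi\qquad(\varepsilon\downarrow0).
$$
*Moreover, almost surely $\xi_0(x)=\xi_0(0)$ for all $x$ in a neighbourhood of zero.*

*Proof.* Put $\Xi(z)=W_0(z)-z^2/2$, $\xi=\xi_0(0)$ and $R^*(z)=\Xi(\xi)-\Xi(\xi+z)$.

On $[-K,K]$ the increments of $\Xi$ have a law equivalent to that of Brownian increments. Given the time of its maximum, Brownian motion seen from that maximum consists of two independent meanders [7]. A meander is absolutely continuous with respect to a three-dimensional Bessel process [13]. Thus, given $F\cap\{|\xi|<K\}$ and $\xi$, the law of $R^*$ near zero is absolutely continuous with respect to that of $R$.

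The densities of the restrictions to $[-t,t]$ form a reverse martingale. By Blumenthal's zero-one law, they tend to $1$ in $L^1$ as $t\downarrow0$. Integrate over $\xi$ and let $K\to\infty$. It follows that, given $F$, we can couple $R^*$ and $R$ to agree on $[-t,t]$ with probability tending to one as $t\downarrow0$.

Since $\pi$ has mean zero, averaging the parabola against $\pi$ only adds a constant. By Brownian scaling, $\{\xi_{\varepsilon a}(0)-\xi\}/\varepsilon$ therefore minimizes
$$
\int\varepsilon^{-1/2}R^*(\varepsilon(z-s))\,\pi(ds)-\Gamma(z). \tag{4.2}
$$
Here $\Gamma$ is a copy of $\Gamma_\pi$ shifted by $\xi/\varepsilon$. By stationarity it is again a copy of $\Gamma_\pi$, independent of $W_0$. With $R$ in place of $R^*$, the minimizer of (4.2) has the law of $Z_\pi$ for every $\varepsilon$.

For $|z|\ge t/4$ we have $R^*(z)\ge c_*|z|^{1/2}$ with a random $c_*>0$, and this bound is unchanged by the scaling. So, for fixed $t$, both minimizers lie in $|z|\le t/(2\varepsilon)$ with probability tending to one. When the coupling succeeds, the two criteria agree there. Letting $\varepsilon\downarrow0$ and then $t\downarrow0$ proves the first claim.

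Absolute continuity also gives $\inf_{z\ne0}R^*(z)/|z|>0$. Since $\xi_0(x)$ maximizes $\Xi(z)+xz$, the second claim follows. □

### 4.2. *The Variance That Survives Refitting.*

Put
$$
\kappa(z)=\int|z-s|\,\pi(ds)-|z|,\qquad \pi_\tau=\tau\pi+(1-\tau)\delta_0 .
$$
The function $\kappa$ is continuous, satisfies $0\le\kappa\le\|a\|_\infty$, and vanishes for $|z|\ge\|a\|_\infty$. Also $\kappa(0)=\int|a|\,d\sigma$ and $\int\kappa=\int a^2\,d\sigma$.

**Proposition 8.** *(a) If $\|a\|_\infty\le1$, then $|v(a)|\le C\|a\|_\infty$, and the integrand defining $v(a)$ is at most $Ce^{-c|x|^3}$ in absolute value.*

*(b) If $\pi$ is nondegenerate, then*
$$
\lim_{\varepsilon\downarrow0}\frac{v(\varepsilon a)}\varepsilon=\int_{\mathbb R}\mathbb P\{\xi_0(x)=\xi_0(0)\}\,dx\cdot\int_0^1\mathbb E\,\kappa(Z_{\pi_\tau})\,d\tau\ \in(0,\infty). \tag{4.3}
$$

*Proof.* Enlarge the mark space by a uniform variable $t\in[0,1]$, and put $a^\tau(u,t)=a(u)1\{t\le\tau\}$. The law of $a^\tau$ is $\pi_\tau$. Write $\xi^\tau=\xi_{a^\tau}$.

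The covariance of $W_0(z)$ and $W_{a^\tau}(z')-W_{a^\tau}(x)$ is
$$
\frac12\int\big(|x-z-s|+|z'-s|-|z'-z-s|-|x-s|\big)\,\pi_\tau(ds).
$$
Its derivative in $\tau$ is $\frac12\{\kappa(x-z)+\kappa(z')-\kappa(z'-z)-\kappa(x)\}$. The increment covariances within each of the two processes do not depend on $\tau$.

Restrict the two maxima to finite grids. Gaussian integration by parts, applied to smooth approximations of the maxima, shows that $\frac{d}{d\tau}\mathbb E[T_0(0)T_{a^\tau}(x)]$ is the expectation of this derivative at the two maximizers. Integrate over $\tau$ and let the grids increase to a dense set. The maxima converge in $L^2$ and the maximizers converge almost surely. Hence
$$
\mathbb E\big[T_0(0)\{T_0(x)-T_a(x)\}\big]=\frac12\int_0^1\mathbb E\big[\kappa(\xi^\tau(x)-\xi_0(0))+\kappa(x)-\kappa(x-\xi_0(0))-\kappa(\xi^\tau(x))\big]\,d\tau.
$$

The integrand of $v(a)$ is the sum of this expression at $x$ and at $-x$. Part (a) now follows from the tail bound for the maximizers. Each of the last three $\kappa$-terms has expectation integrating over $x$ to $\int\kappa$. Using stationarity in the first term, we obtain
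$$
v(a)=\int_0^1\!\!\int_{\mathbb R}\mathbb E\,\kappa\big(\xi^\tau(0)-\xi_0(x)\big)\,dx\,d\tau-\int a^2\,d\sigma. \tag{4.4}
$$

Replacing $a$ by $\varepsilon a$ replaces $\kappa(z)$ by $\varepsilon\kappa(z/\varepsilon)$. On the event $\{\xi_0(x)=\xi_0(0)\}$ apply Lemma 7. On its complement the argument of $\kappa$ diverges in probability, again by Lemma 7. Dominated convergence in (4.4) gives the limit in (4.3).

The first factor in (4.3) is positive by Lemma 7 and finite by the tail bound. For the second factor, let $\tau\downarrow0$. The variance of $\Gamma_{\pi_\tau}$ is $O(\tau)$, and its increment variances are at most $C|z-z'|$. By Dudley's bound and Gaussian concentration, every moment of its supremum over a unit interval tends to zero. Hence $\sup_z|\Gamma_{\pi_\tau}(z)|/(1+|z|)^{1/4}\to0$ in probability. Since $R$ vanishes only at zero and grows faster than $|z|^{1/3}$, we get $Z_{\pi_\tau}\to0$ in probability. Thus $\mathbb E\kappa(Z_{\pi_\tau})\to\kappa(0)>0$. As $\kappa\ge0$, the second factor is positive. □

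For $B\in\mathbb S\setminus\{0\}$, define $\rho(B)$ to be the limit (4.3) for $a=q_B$ on the sphere, and set $\rho(0)=0$. It is positively homogeneous by its definition and even by (4.1). Also $0<\rho(B)\le C|B|$ for $B\ne0$.

When $p=2$, rotation invariance gives $\rho(B)=c|B|$. The field $\mathbb G$ is then a multiple of Lévy's Brownian motion on the plane.

## 5. Inference III: Limit Theory for the Shape Matrix.

### 5.1. *Bounds on the Local Maxima.*

Split $I_n$ into consecutive intervals $J_k$. The length of each is the value of $w$ at its left endpoint, except that the last may be shorter. There are at most $Cn^{1/3}$ intervals. Put $S_k(A)=\int_{J_k}t_A\psi$. By Lemma 6, $0\le S_k(A)\le C\ell^2$ on $\mathcal H$.

For fixed $A$, the points $y_A(X_i)$, $i\le N$, form a Poisson process of intensity $nh_A$. The variable $t_A(y)$ depends only on those within $w(y)$ of $y$. So the sequence $(S_k(A))_k$ is $k_0$-dependent for a fixed $k_0$.

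If $|A|\le r_0$, then $|a_A|\le Cw$, and $t_A(y)$ depends only on the points with $|Y_i-y|\le Cw(y)$. Hence the whole random functions $(S_k(A))_{|A|\le r_0}$ are also $k_0$-dependent, after increasing $k_0$.

Adding or removing a point changes $t_A(y)$ by at most one. Coupling Poisson processes of intensities $nh_A$ and $nh$, and using (3.2) and (3.6), we get
$$
|\mathbb ES(A)-\mathbb ES(0)|\le\ell^Cn^{2/3}|A|^2,\qquad |A|\le r_1. \tag{5.1}
$$

Let $|A|,|A'|\le r\le r_1$. For $|y'-y|\le w(y)$, the ellipsoids $\{y_A\le y'\}$ and $\{y_{A'}\le y'\}$ differ by a set of probability at most $Ch(y)|A-A'|$. By (3.2) and (3.3), on $\mathcal H$,
$$
\psi\,|t_A-t_{A'}|\le e:=\ell^C\big\{|A-A'|^{1/2}b^{-3/2}+\psi+nr^2h\psi b\big\}. \tag{5.2}
$$
By (3.6) and $nr_1^4\le1$,
$$
\int_{I_n}e\le\ell^C\big\{\sqrt{n|A-A'|}+1+n^{2/3}r^2\big\},\qquad \sum_k\Big(\int_{J_k}e\Big)^2\le\ell^C\big\{n^{2/3}|A-A'|+1\big\}. \tag{5.3}
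$$

Below we truncate each summand at the bound that it obeys on $\mathcal H$. This preserves $k_0$-dependence and changes nothing on $\mathcal H$. Since $0\le t_A\le N+Cn$, it changes all means and covariances by $O(n^{-10})$.

**Lemma 9.** *With probability tending to one,*
$$
|S(A)-S(A')|\le\ell^C\{n^{1/3}|A-A'|^{1/2}+1\}\quad\text{for all }|A|,|A'|\le r_0, \tag{5.4}
$$
$$
|S(A)-S(0)|\le\ell^Cn^{1/6}\quad\text{for all }|A|\le r_1. \tag{5.5}
$$

*Proof.* Split the indices $k$ into $k_0+1$ residue classes, and apply Hoeffding's inequality within each class. For (5.4), use the summands $S_k(A)-S_k(A')$ and the second bound in (5.3). For (5.5), use the summands $S_k(A)\le C\ell^2$. The means are controlled by (5.1). A union bound gives both claims on nets of mesh $1/n$, which have polynomial size. The first bound in (5.3) extends them to all matrices in the two balls. □

### 5.2. *The Exact Variance.*

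Put $\eta=1/100$ and $I_n'=\{y\in I_n:b(y)\le n^{-1/3+\eta}\}$.

**Lemma 10.** *Fix $C_1$. Uniformly in $|A|,|A'|\le n^{-4/9}\ell^{C_1}$,*
$$
\operatorname{Var}\{S(A)-S(A')\}=\int_{I_n'}v\Big(\frac{q_{A-A'}}{b(y)}\Big)\frac{dy}{b(y)}+O(n^{2/9-\eta}).
$$

*Proof.* Put $D=\psi(t_A-t_{A'})$. The variance is $\iint\operatorname{Cov}(D(y),D(y'))\,dy\,dy'$, and the covariance vanishes unless $|y'-y|\le Cw(y)$. By (5.2), the part with $y\notin I_n'$ is at most
$$
C\ell\int_{I_n\setminus I_n'}e^2b+1\le\ell^Cn^{2/9-2\eta}.
$$

Fix $y\in I_n'$, and write $b=b(y)$. Put $\Lambda=nh(y)b$, so that $\Lambda^{-1/2}=\psi(y)b\le C\ell n^{-1/3+\eta}$. On $|s|\le C\ell$, the points $(s,u)=((Y_i-y)/b,U_i)$ form a Poisson process of intensity $\Lambda\{1+O(b\ell^2)\}\,ds\,d\sigma$.

Let $\Pi_A(x,z)$ be the compensated count of points with $x<s+a_A(u)/b\le z$, taken with the opposite sign when the endpoints are reversed. Expand the drift by Taylor's formula and use (3.2). For $|x|\le C\ell$ this gives
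$$
b\,(\psi t_A)(y+bx)=\{1+O(b\ell)\}\max_z\Big\{\Lambda^{-1/2}\Pi_A(x,z)-\frac{(z-x)^2}2+O(b\ell^C)\Big\},
$$
where $|z-x|\le w(y+bx)/b\sim\ell$. The same holds for $A'$.

We couple $\Lambda^{-1/2}(\Pi_A,\Pi_{A'})$ with the increments of $(W_{q_A/b},W_{q_{A'}/b})$ in four steps. Each error bound is uniform in $|x|,|z|\le C\ell$, omits a factor $\ell^C$, and holds outside an event of probability $n^{-100}$.

1. Make the intensity constant by adding and deleting Poisson points, of total mean at most $\Lambda b\ell^C$. The error is $\sqrt b+\Lambda^{-1/2}$.

2. Replace $a_A/b$ and $a_{A'}/b$ by the functions obtained from $q_A/b$ and $q_{A'}/b$ by rounding to multiples of $n^{-2/9}$. The sets being counted change by measure $O(n^{-2/9})$, so the error is $n^{-1/9}$. In these two steps we use Bernstein's inequality at thresholds spaced $1/n$ apart, and monotonicity between thresholds.

3. Since $|q_A|/b$ and $|q_{A'}|/b$ are at most $n^{-1/9}\ell^C$, the rounded functions are constant on the cells of a partition of the sphere with at most $n^{2/9}\ell^C$ cells. The cells carry independent homogeneous Poisson processes. By [15], a compensated unit-rate Poisson process on $[0,n]$ can be coupled to Brownian motion with uniform error $O(\ell)$, outside an event whose probability is any prescribed negative power of $n$. Apply this in each cell, and complete the Brownian motions to a white noise. The error is $n^{2/9}\Lambda^{-1/2}\le C\ell n^{-1/9+\eta}$.

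4. Undo the rounding in the white noise. The difference is a Gaussian process with variance $O(n^{-2/9})$ and increment variances $O(|z-z'|)$. The error is $n^{-1/9}$.

The restriction on $|z-x|$ affects the Gaussian maxima with probability at most $e^{-c\ell^3}$. Exceptional events are negligible by the Cauchy–Schwarz inequality. Thus
$$
\sup_{|x|\le C\ell}\big\|\,bD(y+bx)-\{T_{q_A/b}(x)-T_{q_{A'}/b}(x)\}\big\|_{L^2}\le n^{-1/10}.
$$
Also $\|bD(y+bx)\|_{L^2}\le n^{-1/18}\ell^C$ by (5.2). All the points $y+bx$ lie in $I_n$, because $b\ge n^{-1/36}\ell^{-C}$ at the endpoints of $I_n$. By (4.1) and Proposition 8(a),
$$
\int\operatorname{Cov}(D(y),D(y'))\,dy'=\frac1b\Big\{v(q_{A-A'}/b)+O(n^{-1/10-1/18}\ell^C)\Big\}.
$$
By (3.6), the error integrates over $y$ to $O(n^{8/45}\ell^C)=O(n^{2/9-\eta})$. □

### 5.3. *Proof of Theorem 2.*

For $|A|\le1$, the first three derivatives of $A\mapsto\log f_A(X_i)$ are bounded by $C\psi(Y_i)$, which has moments of all orders. The score at zero is $-\psi(Y_i)(U_iU_i^T-I/p)$, with covariance $\iota\,\mathrm{Id}_{\mathbb S}$. So, uniformly in $|A|\le1$,
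$$
L(A)-L(0)=\sqrt n\langle V_n,A\rangle-\frac{\iota n}2|A|^2+O_P(\sqrt n|A|^2+n|A|^3), \tag{5.6}
$$
where $V_n\Rightarrow N(0,\iota\,\mathrm{Id}_{\mathbb S})$.

Combine $\mathrm{pl}(\hat A)\ge\mathrm{pl}(0)$ with Lemmas 5 and 6, (5.4) and (5.6). With probability tending to one,
$$
cn|\hat A|^2\le\ell^C\{\sqrt n|\hat A|+n^{1/3}|\hat A|^{1/2}+n^{1/12}\}.
$$
Hence $|\hat A|\le n^{-4/9}\ell^{C_1}$ for some $C_1$. Put
$$
\mathbb G_n(B)=n^{-1/9}\{S(n^{-4/9}B)-S(0)\}.
$$
Since $1/12<1/9$, Lemma 6 and (5.6) give, uniformly in $|B|\le\ell^{C_1}$,
$$
n^{-1/9}\{\mathrm{pl}(n^{-4/9}B)-\mathrm{pl}(0)\}=\mathbb G_n(B)-\frac\iota2|B|^2+o_P(1). \tag{5.7}
$$

*Finite-dimensional limits.* Recall that $b^{-2}=n^{2/3}(h\psi^2)^{2/3}$. Lemma 10 and Proposition 8(a) give, uniformly in the same range,
$$
\operatorname{Var}\{\mathbb G_n(B)-\mathbb G_n(B')\}\le C|B-B'|+Cn^{-\eta}. \tag{5.8}
$$
For fixed $B,B'$, this variance tends to $\mathcal J\rho(B-B')$, by Proposition 8(b) and dominated convergence.

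After truncation, an increment of $\mathbb G_n$ is a sum of $k_0$-dependent terms. By (5.3) and $S_k\le C\ell^2$, the terms are bounded by numbers $c_k$ with
$$
\max_kc_k\le n^{-1/9}\ell^C,\qquad \sum_kc_k^2\le\ell^C.
$$
A joint cumulant of such terms vanishes if their ordered indices have a gap larger than $k_0$. So the cumulant of the sum of any fixed order $j\ge3$ is $O(\sum_kc_k^j)=O(n^{-1/9}\ell^C)$. The mean obeys the same bound, by (5.1). The argument applies equally to fixed linear combinations of increments.

The finite-dimensional laws of $\mathbb G_n$ therefore converge to those of $\sqrt{\mathcal J}\,\mathbb G$. In particular $\mathbb G$ exists. It has a continuous version because $\rho(B)\le C|B|$.

*Tightness.* Take a dyadic grid of mesh comparable to $\ell^{-C_2}$. Choose $C_2$ so large that, by (5.4), the largest oscillation of $\mathbb G_n$ over a grid cell is $o_P(1)$. For distinct grid points, (5.8) and the cumulant bounds give
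$$
\mathbb E\big[|\mathbb G_n(B)-\mathbb G_n(B')|^{2j}1_{\mathcal H}\big]\le C_j|B-B'|^j,
$$
since a negative power of $n$ is smaller than any negative power of $\ell$.

Fix $j>\dim\mathbb S$. Kolmogorov's chaining argument on the grid gives asymptotic equicontinuity on bounded sets. It also gives
$$
\mathbb E\Big[\max_{B\text{ in the grid},\ |B|\le K}|\mathbb G_n(B)|\,1_{\mathcal H}\Big]\le C\sqrt K,\qquad 1\le K\le2\ell^{C_1}.
$$
Discard the event on which a grid oscillation or the remainder in (5.7) exceeds $1$. Its probability tends to zero. On the rest, the probability that (5.7) is nonnegative somewhere in $2^k\le|B|\le2^{k+1}$ is at most $C2^{-3k/2}$. Summing over $k$ shows that $n^{4/9}\hat A=O_P(1)$.

*The limit.* The same maximal inequality holds for $\mathbb G$, so $\sqrt{\mathcal J}\,\mathbb G(B)-\iota|B|^2/2\to-\infty$ as $|B|\to\infty$. Its maximizer is unique by [14, Lemma 2.6], since $\rho$ is positive away from zero. Along any line through zero, $\mathbb G$ is a nonzero multiple of Brownian motion. It therefore exceeds the parabola arbitrarily near zero, so the maximum is positive and the maximizer is nonzero.

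Weak convergence on bounded sets, tightness of the maximizers and uniqueness in the limit imply that the maximizers converge in law [21, Theorem 3.2.2]. The maximum values converge as well. Finally, $\mathbb G(t\,\cdot)\overset d=\sqrt t\,\mathbb G$. Rescaling by $t=(\mathcal J/\mathcal I^2)^{1/3}$ gives (2.1) and (2.2). □

## 6. Applications to Testing and Adaptive Estimation.

### 6.1. *Likelihood Ratio Tests.*

**Corollary 11.** *Assume (A1)–(A3). The test that rejects $\Omega=\Omega_0$ when $2\{\mathrm{pl}(\hat\Omega)-\mathrm{pl}(\Omega_0)\}$ exceeds a critical value of order $o(n^{1/9})$ has null rejection probability tending to one.*

This follows from (2.2) and $M_p>0$. In particular, profile likelihood confidence regions based on chi-squared quantiles have limiting coverage zero.

### 6.2. *Proof of Theorem 3.*

By Lemma 6, (5.5) and (5.6), uniformly in $|A|\le r_1$,
$$
\mathrm{pl}(A)-\mathrm{pl}(0)=\sqrt n\langle V_n,A\rangle-\frac{\iota n}2|A|^2+O_P(n^{1/6}\ell^C). \tag{6.1}
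$$
Polar decomposition gives $\Omega_0^{-1/2}\hat\Omega^{1/2}=e^{\hat A/p}Q$ with $Q$ orthogonal. Therefore
$$
A(\Omega(B))=\hat A+QBQ^T+O(|\hat A||B|).
$$
The matrices $B_j'=QB_jQ^T$ form an orthonormal basis of $\mathbb S$.

Put $r=n^{-3/10}$. At the interpolation points, the last remainder changes the quadratic in (6.1) by $O_P(nr^3)=o_P(n^{1/6})$. Thus the $j$th interpolating parabola has slope
$$
\langle\sqrt n\,V_n-\iota n\hat A,\,B_j'\rangle+O_P(n^{7/15}\ell^C)
$$
at zero, and second derivative $-\iota n\{1+O_P(n^{-7/30}\ell^C)\}$. Since $\hat A=O_P(n^{-4/9})$ and $7/15<1/2$,
$$
\sum_j\tau_jB_j'=\frac{V_n}{\iota\sqrt n}-\hat A+o_P(n^{-1/2}).
$$
Hence $\sqrt n\,A(\tilde\Omega)=V_n/\iota+o_P(1)$. The Fisher information of the model with known $g_0$ was computed before (5.6), and the theorem follows. □

## 7. Conclusion.

Under (A1)–(A3), the unimodal elliptical profile likelihood contains all the first-order information about shape that is available when the generator is known. Its exact maximizer does not recover that information. Refitting the generator creates a rough random field, which determines the location of the maximum and gives the rate $n^{4/9}$. Evaluating the same likelihood at a coarser scale restores efficiency.

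The results concern fixed dimension and a known centre. They make no claim about the spline-smoothed procedure of [3] or about the regression models mentioned in the introduction. Section 4 does not use ellipticity, and may be useful for those models.
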